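\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{Heavy-Tailed Incremental Gradients:\\
The Exact Rate of Power-Prox and a Faster Method that Freezes Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth convex composite finite sums whose component gradients have a
bounded $q$-th central moment at the optimum, $q\in[1,2]$. For $q>1$, Gao, Rack and
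Stich proved that cyclic dual averaging power-prox reaches accuracy $\eps$ in
$O(\eps^{-(q+1)/q})$ epochs. We show that its exact complexity is
$\Theta(\eps^{-3/2})$ for every $q$, and that its last iterate attains this up to
logarithms. We then give a method that exploits the concentration of heavy-tailed
noise in a few components. Four passes over $n$ components, in a cyclic order
shuffled once, give expected error $O(n^{-q/(q+2)})$, compared with
$O(n^{-(q-1)/q})$ for i.i.d.\ sampling. The new exponent is optimal among
linear-span methods with a bounded number of passes and stored vectors. Under
reshuffling, the method improves polynomially on both random reshuffling and
full-batch acceleration over a range of accuracies, for every $q<2$.
\end{abstract}

\section{Introduction}
Regularized and constrained learning lead to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\dom\psi}F(x):=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=0}^{n-1}f_i(x),
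\end{equation}
where the $f_i$ are convex and $L$-smooth and $\psi$ is simple and convex. Training
usually proceeds in epochs, with one gradient per component in each epoch, and a few
of these gradients can be far larger than the rest.

Gao, Rack and Stich \cite{GRS} studied these two features together. Let $\sigma^q$
bound the $q$-th central moment of the component gradients at a solution, and let $R$
bound the initial distance to it. Their main theorem \cite[Theorem~2]{GRS} states
that, for $q\in(1,2]$, cyclic dual averaging power-prox reaches average error $\eps$
after
\begin{equation}\label{eq:old}
K=O\bigg(\frac{LR^2+\sqrt{LR^2(F(x_0)-F^\star)}}{\eps}
+\frac{\sigma R}{\eps}\Big(\frac{LR^2}{\eps}\Big)^{1/q}\bigg)
\end{equation}
epochs. They ask whether the last iterate converges, and whether the factor $n$ that
the first term contributes to the iteration count $nK$ can be avoided. We address
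these points as part of two broader questions.
\begin{itemize}
\item[(Q1)] What is the true complexity of their method?
\item[(Q2)] How well can one do under heavy tails with one gradient per visit and a
few stored vectors?
\end{itemize}
For (Q2) it is not enough to beat \eqref{eq:old}. One can spend each epoch on a full
gradient and run an accelerated proximal gradient method, which has error
$O(LR^2/K^2)$ in every order \cite{BT,Tseng}. We compare with this baseline as well.

\subsection{Our contributions}
\begin{itemize}
\item For the method of \cite{GRS}, we replace the exponent $1/q$ in \eqref{eq:old}
by $1/2$, remove $F(x_0)-F^\star$, allow $q=1$, and bound the last iterate
(Theorem~\ref{thm:cyclic}). Both remaining terms are tight
(Theorem~\ref{thm:cyclic-lower}). In particular, the factor $n$ is necessary in a
worst-case order.
\item We give a method that evaluates the outlying components at a frozen point and
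takes incremental proximal steps on the others (Theorem~\ref{thm:main}). In a fixed
cyclic order drawn at random, it reaches expected error $O(n^{-q/(q+2)})$ in four
epochs. Under reshuffling, its expected error after $K\gtrsim\log\log n$ epochs is
\[
O\bigg(\frac{LR^2}{K^2}\min\Big\{1,\ \frac Kn+
\Big(\frac{\sigma^2K^3}{nL^2R^2}\Big)^{\frac q{q+2}}\Big\}\bigg).
\]
\item We prove that no linear-span method with polylogarithmically many epochs and
stored vectors improves the exponent $q/(q+2)$, even if it chooses the order
(Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Order & Epochs & $q=\frac43$, $\eps=Cn^{-2/5}$\\
\midrule
Power-prox \cite[Theorem 2]{GRS} & any & $\eps^{-(q+1)/q}$ & $n^{7/10}$\\
Power-prox \cite[Theorem 1]{GRS} & i.i.d. & $n^{-1}\eps^{-q/(q-1)}$ & $n^{3/5}$\\
Reshuffling, $\psi=0$ \cite{Liu} & reshuffled &
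$1+\min\{n^{2/q-2}\eps^{-2},\,n^{1/q-1}\eps^{-3/2}\}$ & $n^{3/10}$\\
Full-batch acceleration & any & $\eps^{-1/2}$ & $n^{1/5}$\\
\midrule
Power-prox, Theorem~\ref{thm:cyclic} & any & $\eps^{-3/2}$ & $n^{3/5}$\\
Theorem~\ref{thm:main}(a) & shuffled once & $4$, for $\eps\ge Cn^{-q/(q+2)}$ & $4$\\
Theorem~\ref{thm:main}(b) & reshuffled &
$\log\log n+(n^q\eps^{q+2})^{-1/(4-q)}$ & $\log\log n$\\
\bottomrule
\end{tabular}
\caption{Sufficient numbers of epochs, up to constants, for $L=R=\sigma=1$, large $n$
and $n^{-2/3}\le\eps\le1$. Here $C$ is an absolute constant.}
\end{table}

\subsection{Related work}
\paragraph{Incremental gradient methods.}
The rate $K^{-2/3}$ for plain incremental gradient is known in terms of the variance
at the optimum \cite{MKR}, and partial sums of the noise already appear in that
analysis. Last-iterate versions are given in \cite{LZ,CD}. Our last-iterate argument
follows \cite{ZG,LZ}. Epoch-wise momentum gives the rate $1/K$ \cite{TSN}. Lower
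bounds that use different instances for different stepsizes appear in \cite{SS,CLY}.

For random reshuffling with $\psi=0$, the best bound recorded in the survey
\cite{Survey} is that of Liu \cite{Liu}:
\begin{equation}\label{eq:liu}
O\bigg(\frac{LR^2}{nK}+\min\Big\{\frac{v_0R}{\sqrt{nK}},
\Big(\frac{Lv_0^2R^4}{nK^2}\Big)^{1/3}\Big\}\bigg),
\end{equation}
where $v_0^2$ is the variance at the optimum. We control the sampling bias by the
transposition coupling of \cite{NJN,SKM}, used in the manner of \cite{Liu}.

\paragraph{Heavy-tailed noise.}
With $T$ i.i.d.\ gradients the classical rate is $\sigma R\,T^{-(q-1)/q}$
\cite{NY,Vural}. For a finite sum, $v_0$ can be of order $n^{1/q-1/2}\sigma$, so
after a constant number of epochs the first branch of \eqref{eq:liu} gives the same
rate. Importance sampling \cite{ZZ} visits large components more often, which
epoch-wise access does not permit.

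\paragraph{Acceleration and variance reduction.}
Our inner loop adapts Lan's gradient sliding \cite{Lan}. For acceleration with noise
measured only at the optimum, see \cite{WS}. Accelerated variance reduction
\cite{LLZ,SJM} has faster, noise-free rates, but it samples independently and needs
either two gradients per sampled component or a table of $n$ gradients. It therefore
lies outside the model of (Q2). Our $\log\log n$ initial phase resembles that of
\cite{SJM}.

\section{Problem formulation, assumptions, and notation}
Let $n\ge2$, let $x^\star$ solve \eqref{eq:problem} with value $F^\star$, and let
$x_0\in\dom\psi$ satisfy $\norm{x_0-x^\star}\le R$.

\begin{assumption}\label{as:convex}
Each $f_i:\R^d\to\R$ is convex with $L$-Lipschitz gradient, and $\psi$ is proper,
closed and convex.
\end{assumption}

\begin{assumption}\label{as:moment}
For some $q\in[1,2]$, the vectors $\xi_i:=\nabla f_i(x^\star)-\nabla f(x^\star)$
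satisfy $\frac1n\sum_i\norm{\xi_i}^q\le\sigma^q$.
\end{assumption}

These are the assumptions of \cite{GRS}, with $q=1$ added, and they are in force
throughout. We write
\[
\Delta(x):=F(x)-F^\star,\qquad
B(x):=f(x)-f(x^\star)-\inp{\nabla f(x^\star)}{x-x^\star}.
\]
The symbol $\lesssim$ hides absolute constants, and $1/0=\infty$.

\section{Warmup: the exact rate of cyclic power-prox}\label{sec:cyclic}
With parameters $\gamma>0$, $\lambda\ge0$, $p\ge2$ and gradients
$g_t=\nabla f_{t\bmod n}(x_t)$, the method of \cite{GRS} is
\begin{equation}\label{eq:da}
x_t=\argmin_x\Phi_t(x),\qquad
\Phi_t(x):=\sum_{s<t}\big(\inp{g_s}x+\psi(x)\big)
+\frac\gamma2\norm{x-x_0}^2+\frac\lambda p\norm{x-x_0}^p .
\end{equation}
Put $x^k:=x_{kn}$, $h:=n/\gamma$ and $D_k:=\Phi_{kn}-\Phi_{kn}(x^k)$.

Inside an epoch, $\Phi_t$ is a convex combination of the two neighbouring epoch-end
models plus a linear function. The noise enters that linear function only through a
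partial sum of the $\xi_i$, and a first moment suffices to bound it.

\begin{lemma}\label{lem:epoch}
If $hL\le1/4$, then for all $k\ge0$ and $u\in\dom\psi$,
\[
F(x^{k+1})-F(u)\le\frac{D_k(u)-D_{k+1}(u)}n+Lh^2\sigma^2+8h^2L^2\Delta(x^{k+1}).
\]
\end{lemma}

\begin{theorem}\label{thm:cyclic}
Run \eqref{eq:da} with any $p\ge2$ and $0\le\lambda\le\gamma R^{2-p}$.
\begin{itemize}
\item[(a)] If $h=\min\{1/(4L),(R^2/(L\sigma^2K))^{1/3}\}$, then
$\frac1K\sum_{k=1}^K\Delta(x^k)\le\eps$ as soon as
\[
K\ge\frac{16LR^2}\eps+\frac{23\,\sigma R}\eps\Big(\frac{LR^2}\eps\Big)^{1/2}.
\]
\item[(b)] If $\ell=1+\ln K$ and
$h=\min\{1/(6L\sqrt\ell),(R^2/(\ell L\sigma^2K))^{1/3}\}$, then
\[
\Delta(x^K)\le\frac{12\sqrt\ell\,LR^2}K+4\Big(\frac{\ell L\sigma^2R^4}{K^2}\Big)^{1/3}.
\]
\end{itemize}
\end{theorem}

The choice $\lambda=0$ is allowed. The next result shows that a larger power term
cannot help.

\begin{theorem}\label{thm:cyclic-lower}
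Let $n$ be even, $K\ge1$, $\gamma\ge L$, $\lambda\ge0$, $p\ge2$ and $\sigma\ge0$.
There is an instance with $d\le2$, $\psi=0$ and $\max_i\norm{\xi_i}\le\sigma$ on which
every convex combination $\hat x$ of $x^0,\dots,x^K$ satisfies
\[
\Delta(\hat x)\ge\frac1{128}\max\Big\{\frac{LR^2}K,\
\min\Big\{LR^2,\Big(\frac{L\sigma^2R^4}{K^2}\Big)^{1/3}\Big\}\Big\}.
\]
\end{theorem}

\begin{remark}
The range $\gamma\ge L$ contains both the incremental and the i.i.d.\ tunings of
\cite{GRS}. Thus these outputs need $\Omega(nLR^2/\eps)$ iterations even when
$\sigma=0$.
\end{remark}

The proofs are in Appendix~\ref{app:cyclic}.

\section{Freezing outliers in incremental gradient methods}\label{sec:main}
To go beyond Theorem~\ref{thm:cyclic-lower} we change the method and randomize the
order. Define the trimmed variance
\[
v_m^2:=\min_{|O|=m}\frac1n\sum_{i\notin O}\norm{\xi_i}^2 .
\]
Under Assumption~\ref{as:moment} it falls quickly with $m$. The $m$ removed components
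still belong to the objective, but their contribution to $f$ is only
$(mL/n)$-smooth, however large their gradients are. A single exact linearization of
them therefore remains useful for a whole epoch.

Algorithm~\ref{alg:stage} implements this idea. It stores five vectors and $O(m+1)$
scalars, uses at most one gradient per visit, and queries only points of $\dom\psi$.
The results of its first three epochs do not depend on the order.

\begin{algorithm}[ht]
\caption{$\textsc{Stage}(w,z;\theta,\eta,m)$, with $N:=n-m$}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Epoch 1.} Compute $\nabla f(w)$.
\State \textbf{Epoch 2.} Let $O$ be the $m$ indices with the largest
$\norm{\nabla f_i(w)-\nabla f(w)}$, with ties broken by index.
\State \textbf{Epoch 3.} Compute $b=\frac1n\sum_{i\in O}\nabla f_i(y)$ at
$y=(1-\theta)w+\theta z$.
\State \textbf{Epoch 4.} Let $\pi_0,\dots,\pi_{N-1}$ be the indices outside $O$ as
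they arrive. Set $z_0=z$.
\For{$t=0,\dots,N-1$}
\State $g_t=\frac Nn\nabla f_{\pi_t}(y_t)$, where $y_t:=(1-\theta)w+\theta z_t$
\State $z_{t+1}=\argmin_\zeta\big\{\inp{g_t+b}\zeta+\psi(\zeta)
+\frac\theta{2\eta}\big(\norm{\zeta-z_t}^2+\frac1N\norm{\zeta-z}^2\big)\big\}$
\EndFor
\State \Return $z^+=z_N$ and $w^+=\sum_{t<N}\omega_ty_{t+1}$, where the weights
$\omega_t\propto(1+1/N)^t$ sum to one.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
We state two lemmas and then the main theorem. Their proofs are in
Appendix~\ref{app:main}. The first lemma bounds the cost of selecting the outliers at
$w$ instead of at $x^\star$.

\begin{lemma}\label{lem:trim}
We have $v_m\le\bar v:=\sigma\,(n/(m+1))^{1/q-1/2}$. Moreover, the set $O$ of
Algorithm~\ref{alg:stage} satisfies, for all $x$,
\[
\frac1n\sum_{i\notin O}\norm{\nabla f_i(x)-\nabla f(x^\star)}^2
\le3v_m^2+24LB(w)+6LB(x).
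\]
\end{lemma}

The second lemma shows that a stage acts as one accelerated step of length about
$n\eta$. The stepsize is limited by $1/(mL)$ in place of $1/(nL)$.

\begin{lemma}\label{lem:stage}
Fix $w,z\in\dom\psi$, $\theta\in(0,1]$ and $m\le n/2$. Suppose that $\eta mL\le1$,
that $\rho:=360\eta L\le1$, and that the order in Epoch~4 is uniformly random. Then
\[
\Big(1-\frac\rho2\Big)\E\Delta(w^+)\le(1-\theta)\Delta(w)+\rho B(w)
+\frac{\alpha\theta^2}\eta\big(\norm{z-x^\star}^2-\E\norm{z^+-x^\star}^2\big)
+45\eta v_m^2,
\]
where $\alpha\in(0,2/n]$ depends only on $N$.
\end{lemma}

It remains to balance the curvature of the frozen part against the trimmed variance.
For an integer $S\ge1$, set
\begin{equation}\label{eq:tuning}
\nu=\Big(\frac{\sigma^2S^3}{nL^2R^2}\Big)^{\frac q{q+2}},\qquad
m=\Big\lfloor\frac{\nu n}2\Big\rfloor,\qquad
\bar\eta=\min\Big\{\frac1{mL},\frac R{\bar v\sqrt{nS^3}}\Big\}.
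\end{equation}

\begin{theorem}\label{thm:main}
Start from $w=z=x_0$.
\begin{itemize}
\item[(a)] \emph{Fixed cyclic order.} Let all epochs use the same uniformly random
order, and let $\sigma^2\le nL^2R^2$. Run one stage with $S=1$, $\theta=1$ and
$\eta=\min\{\bar\eta,1/(360L\sqrt n)\}$. After these four epochs,
\[
\E\Delta(w^+)\lesssim\frac{LR^2}{\sqrt n}
+LR^2\Big(\frac{\sigma^2}{nL^2R^2}\Big)^{\frac q{q+2}}.
\]
\item[(b)] \emph{Reshuffling.} Let the epochs use independent uniform orders. Let
$W=\lceil\log_2\log_2n\rceil$, $K\ge8(W+1)$, $S=\lfloor K/8\rfloor$ and
$\eta=\min\{\bar\eta,1/(1440LS)\}$. If $\nu>1$ or $S>n$, run full-batch acceleration.
Otherwise set $(w,z)\leftarrow\textsc{Stage}(w,z;\theta_j,\eta_j,m)$ for
$j=-W,\dots,S-1$, where
\[
(\theta_j,\eta_j)=\big(1,\ \eta\,(720\eta L)^{2^{|j|}-1}\big)\ \ (j\le0),\qquad
(\theta_j,\eta_j)=\Big(\frac4{j+4},\ \eta\Big)\ \ (j\ge0).
\]
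This takes at most $K$ epochs, and the final point $w$ satisfies
\[
\E\Delta(w)\lesssim\frac{LR^2}{K^2}\min\Big\{1,\ \frac Kn+
\Big(\frac{\sigma^2K^3}{nL^2R^2}\Big)^{\frac q{q+2}}\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) gives expected error $\eps$ after
\[
O\bigg(1+W+\frac{LR^2}{n\eps}+\Big(\frac{LR^2}\eps\Big)^{\frac{2-q}{4-q}}
\Big(\frac{\sigma^2R^2}{n\eps^2}\Big)^{\frac q{4-q}}\bigg)
\]
epochs. When $1\le m\le n/2$, its noise term is of order
$(n/m)^{1/q-1/2}\sigma R/\sqrt{nK}$. This is smaller by a factor $m^{1/q-1/2}$ than
the worst case of $v_0R/\sqrt{nK}$ in \eqref{eq:liu}. At $q=1$, where the i.i.d.\
rate does not decay at all, part (a) still gives $n^{-1/3}$.
\end{remark}

\section{Optimality of the exponent}\label{sec:lower}
In this section $x_0=0$ and $\psi$ is the indicator of the ball $\{\norm x\le R\}$.

\begin{definition}
A run of an \emph{$M$-vector method} consists of subspaces $V_0=\{0\},V_1,\dots,V_T$
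of dimension at most $M$, feasible queries $x_t\in V_t$, and indices $i_t$, such that
\[
V_{t+1}\subseteq V_t+\operatorname{span}\{\nabla f_{i_t}(x_t)\}.
\]
The output lies in $V_T$. The run uses $K$ epochs if it splits into $K$ time intervals,
none of which repeats an index.
\end{definition}

The coefficients and the order may be random and may depend arbitrarily on the instance.
Since projection onto the ball is a rescaling, the definition covers \eqref{eq:da},
norm clipping, momentum, full-batch acceleration, and Algorithm~\ref{alg:stage} with
$M=5$.

\begin{theorem}\label{thm:lower}
Let $M,K\ge1$, $q\in[1,2]$, $\sigma\ge0$ and $J=(M+1)(\lceil\log_2(2K)\rceil+1)$.
There is an instance of dimension at most $2JK+n$ on which the output $\hat x$ of every
$K$-epoch run of an $M$-vector method satisfies
\[
\Delta(\hat x)\ge\frac{LR^2}{2880\,J^{7/2}K^2}
\max\Big\{\frac1n,\ \min\Big\{1,\frac{\sigma^2K^2}{nL^2R^2}\Big\}^{\frac q{q+2}}\Big\}.
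\]
\end{theorem}

Hence Theorem~\ref{thm:main}(a) is optimal up to a constant for all fixed $K\ge4$ and
$M\ge5$, whenever $LR\le\sigma\le\sqrt nLR$. Theorem~\ref{thm:main}(b) is optimal up to
polylogarithmic factors, for every $\sigma$, when $K$ and $M$ are polylogarithmic in $n$.

The proof, in Appendix~\ref{app:lower}, places a smoothed Nemirovski chain \cite{NY} in
$m$ components and adds noise that cancels only over all $m$ of them. A query advances
along the chain only if it is almost free of noise. A rank argument shows that an epoch
contains fewer than $J$ such advances.

\section{Conclusion, limitation, and outlook}
The worst-case rate of cyclic dual averaging power-prox does not depend on the tail
exponent. With a random order the tails do matter, and the best accuracy of
linear-span methods with few passes and few vectors is $n^{-q/(q+2)}$.

Several points remain open. For polynomially many epochs, Theorems~\ref{thm:main}(b)
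and~\ref{thm:lower} differ, apart from powers of $J$, by up to $K^{q/(q+2)}$ in the
noise term and by up to $K$ in the other term. Part (b) needs fresh permutations, and
we do not know whether it holds after a single shuffle. The lower bound does not cover
coordinate-wise operations or sketches. Finally, as in \cite{GRS}, the tuning uses $L$,
$R$, $\sigma$ and $q$.

\appendix
\section{Auxiliary facts}
We use three standard facts of convex analysis.

\begin{fact}\label{f:coco}
For all $x$, we have $\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f_i(x^\star)}^2\le2LB(x)$
and $B(x)\le\min\{\Delta(x),\frac L2\norm{x-x^\star}^2\}$.
\end{fact}

\begin{fact}\label{f:three}
If $\phi$ is convex and $L$-smooth, then
$\phi(x')-\phi(u)\le\inp{\nabla\phi(x)}{x'-u}+\frac L2\norm{x'-x}^2$. Also, the map
$x\mapsto x-\eta\nabla\phi(x)$ is nonexpansive for $0\le\eta\le2/L$.
\end{fact}

\begin{fact}\label{f:shift}
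Adding $\inp e\cdot$ to a proper closed $\gamma$-strongly convex function moves its
minimizer by at most $\norm e/\gamma$. In particular, proximal maps are nonexpansive.
\end{fact}

\section{Missing proofs from Section~\ref{sec:cyclic}}\label{app:cyclic}
Write $\Delta_k=\Delta(x^k)$. Each $D_k$ is nonnegative, is $\gamma$-strongly convex,
and vanishes at $x^k$.

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Put $g^i=g_{kn+i}$, $D=D_k(x^{k+1})$ and $\delta=\max_{0\le i<n}\norm{x_{kn+i}-x^{k+1}}$.
By definition,
\[
D_{k+1}(u)=D_k(u)-D+\sum_{i<n}\big(\inp{g^i}{u-x^{k+1}}+\psi(u)-\psi(x^{k+1})\big).
\]
Fact~\ref{f:three} then gives
\begin{equation}\label{eq:epoch}
n\big(F(x^{k+1})-F(u)\big)\le D_k(u)-D_{k+1}(u)-D+\tfrac{nL}2\delta^2 .
\end{equation}

Fix $i<n$. The function $H=(1-\frac in)D_k+\frac inD_{k+1}$, read as $D_k$ when $i=0$,
is nonnegative and $\gamma$-strongly convex, and $H(x^{k+1})\le D$. Its minimizer is
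therefore within $\sqrt{2D/\gamma}$ of $x^{k+1}$. Up to a constant,
$\Phi_{kn+i}=H+\inp e\cdot$, where $e=\sum_jc_jg^j$ and
$c_j=\mathbf 1_{\{j<i\}}-i/n$. Since $\sum_jc_j=0$ and $\sum_j\xi_j=0$,
\[
e=\sum_{j<i}\xi_j+\sum_jc_j\big(g^j-\nabla f_j(x^{k+1})\big)
+\sum_jc_j\big(\nabla f_j(x^{k+1})-\nabla f_j(x^\star)\big).
\]
The first sum also equals $-\sum_{j\ge i}\xi_j$, so its norm is at most
$\frac12\sum_j\norm{\xi_j}\le n\sigma/2$. As $|c_j|\le1$, the other two have norms at
most $nL\delta$ and, by Fact~\ref{f:coco}, $n\sqrt{2L\Delta_{k+1}}$. Apply
Fact~\ref{f:shift} and maximize over $i$:
\[
\delta\le\sqrt{2D/\gamma}+h\sigma/2+hL\delta+h\sqrt{2L\Delta_{k+1}} .
\]
Using $hL\le1/4$ and $(a+b+c)^2\le2a^2+4b^2+4c^2$, we obtain
$\delta^2\le8D/\gamma+2h^2\sigma^2+16h^2L\Delta_{k+1}$. Substitute this into
\eqref{eq:epoch}. The coefficient of $D$ becomes $4hL-1\le0$, and the lemma follows.
\end{proof}

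\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
The condition on $\lambda$ gives $D_0(x^\star)\le\gamma R^2$.

(a) Sum Lemma~\ref{lem:epoch} with $u=x^\star$ and use $8h^2L^2\le1/2$:
\[
\frac1K\sum_{k=1}^K\Delta_k\le\frac{2R^2}{hK}+2Lh^2\sigma^2
\le\frac{8LR^2}K+4\Big(\frac{L\sigma^2R^4}{K^2}\Big)^{1/3}.
\]
For the stated $K$, each of the last two terms is at most $\eps/2$.

(b) Fix $1\le k\le K$. Let $u_0=x^\star$ and $u_{j+1}=u_j+(x^{j+1}-u_j)/(k-j)$ for
$j<k$, so that $u_k=x^k$. By convexity,
\[
F(u_{j+1})-F(u_j)\le\frac{F(x^{j+1})-F(u_j)}{k-j},\qquad
D_{j+1}(u_{j+1})\le\frac{k-j-1}{k-j}D_{j+1}(u_j).
\]
Apply Lemma~\ref{lem:epoch} in epoch $j$ with $u=u_j$ and sum over $j$. The $D$ terms
telescope, leaving
\[
\Delta_k\le b_k+8h^2L^2\sum_{j=1}^k\frac{\Delta_j}{k+1-j},\qquad
b_k:=\frac{R^2}{hk}+\ell Lh^2\sigma^2 .
\]
Since $\sum_{j=1}^k\frac1{j(k+1-j)}\le2\ell/k$, we have
$\sum_{j=1}^kb_j/(k+1-j)\le2\ell b_k$. Thus $C=\max_{1\le k\le K}\Delta_k/b_k$
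satisfies $C\le1+16h^2L^2\ell C\le1+C/2$. Hence $\Delta_K\le2b_K$, and inserting $h$
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic-lower}]
Take $x_0=0$, and put $G_t=-\sum_{s<t}g_s$ and $\kappa(r)=\gamma+\lambda r^{p-2}$. Then
$\kappa$ is nondecreasing and $\kappa(\norm{x_t})x_t=G_t$. It suffices to give an
instance for each term of the maximum.

\emph{The first term.} Let $\theta=1/(4\sqrt K)$ and
$a_\pm=(\theta,\pm\sqrt{1-\theta^2})$. Set
$f_i(x)=\frac L2(\theta R-\inp{a_\pm}x)_+^2$, using $a_+$ for $i<n/2$ and $a_-$
otherwise. Every component is minimized at $x^\star=(R,0)$, so all $\xi_i$ vanish.

Write $G_t=\alpha_+a_++\alpha_-a_-$. The coefficients start at zero and are
nondecreasing in $t$. Let $\bar r=\max_{t\le nK}\norm{x_t}$ and
$\bar\kappa=\kappa(\bar r)$. Suppose that step $t$ increases $\alpha_+$. By
Fact~\ref{f:shift} and $\gamma\ge L$, we have
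$\norm{x_{t+1}-x_t}\le\theta R-\inp{a_+}{x_t}$, so $\inp{a_+}{x_{t+1}}\le\theta R$.
The new coefficients therefore satisfy
\[
\alpha_+-\alpha_-\le\inp{a_+}{G_{t+1}}\le\theta R\bar\kappa .
\]
The same holds with the signs exchanged. Consequently
$|\alpha_+-\alpha_-|\le\theta R\bar\kappa$ at all times, and
$\max\{\alpha_+,\alpha_-\}$ grows by at most $\theta R\bar\kappa$ per half-epoch. At a
time when $\norm{x_t}=\bar r$,
\[
\bar\kappa\bar r\le\theta(\alpha_++\alpha_-)+|\alpha_+-\alpha_-|
\le(4K\theta^2+\theta)R\bar\kappa\le R\bar\kappa/2 .
\]
So $\norm{\hat x}\le R/2$. The two residuals $\theta R-\inp{a_\pm}{\hat x}$ then sum to
at least $\theta R$, which gives $\Delta(\hat x)\ge L\theta^2R^2/8=LR^2/(128K)$.

\emph{The second term.} Decreasing $\sigma$ if necessary, assume $\sigma\le LRK$. We
may also assume $\sigma\ge LR/\sqrt K$, since otherwise the first term is the larger.
Then $r=\frac12(\sigma R^2/(LK))^{1/3}$ satisfies $r\le R/2$ and $Lr\le\sigma/2$. We
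construct a scalar instance with
$\Delta(\hat x)\ge Lr^2/8=\frac1{32}(L\sigma^2R^4/K^2)^{1/3}$.

Suppose first that $\zeta:=2r\kappa(r)/n\le\sigma/2$. Define $y_i\in[0,r]$ by
$y_i\kappa(y_i)=\zeta\min\{i,n-i\}$. Set $f_i(x)=\frac L2(x-y_i)^2\mp\zeta x$, with the
minus sign for $i<n/2$. By induction $x_{kn+i}=y_i$, so $x^k=0$ for all $k$. The
minimizer $x^\star$ is the mean of the $y_i$. It lies in $[r/2,r]$ because
$y_i\ge2r\min\{i,n-i\}/n$. Hence $|\xi_i|\le Lr+\zeta\le\sigma$ and
$\Delta(0)\ge Lr^2/8$.

Suppose instead that $r\kappa(r)>n\sigma/4$. Let every $f_i$ equal
$\frac\mu2(R-x)_+^2$, with $\mu=Lr^2/R^2=\sigma/(8rK)$. For $t\le nK$,
\[
0\le G_t\le nK\mu R<\kappa(r)R/2\le\kappa(R/2)R/2 .
\]
Thus $x_t<R/2$, and $\Delta(\hat x)\ge\mu R^2/8=Lr^2/8$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:trim}]
The first claim is Stechkin's inequality. After the $m$ largest $\norm{\xi_i}$ are
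removed, each remaining one is at most $\tau=\sigma(n/(m+1))^{1/q}$. Hence
$v_m^2\le\tau^{2-q}\sigma^q=\bar v^2$.

For a family $a=(a_i)$, consider the seminorm
$|a|_O=(\frac1n\sum_{i\notin O}\norm{a_i}^2)^{1/2}$. Let
$\hat\xi_i=\nabla f_i(w)-\nabla f(w)$. A variance is at most the second moment, so
Fact~\ref{f:coco} gives $\frac1n\sum_i\norm{\hat\xi_i-\xi_i}^2\le e^2:=2LB(w)$. Let
$O^\star$ attain $v_m$. Since $O$ minimizes $|\hat\xi|_O$ among sets of size $m$,
\[
|\xi|_O\le|\hat\xi|_O+e\le|\hat\xi|_{O^\star}+e\le v_m+2e .
\]
Now $\nabla f_i(x)-\nabla f(x^\star)=\xi_i+\nabla f_i(x)-\nabla f_i(x^\star)$, so this
family has seminorm at most $v_m+2e+\sqrt{2LB(x)}$. Square and use
$(a+b+c)^2\le3(a^2+b^2+c^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
The set $O$ is determined by $w$, so $\pi$ is a uniform ordering of its complement. Put
$\phi_i=\frac Nnf_i$, $\phi=\frac1N\sum_{i\notin O}\phi_i$ and $f_O=f-\phi$. Define
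\[
\chi(x)=(1-\theta)\psi(w)+\theta\psi\Big(\frac{x-(1-\theta)w}\theta\Big)
+f_O(y)+\inp b{x-y}+\frac{\norm{x-y}^2}{2\eta N}.
\]
The function $f_O$ is convex and $(mL/n)$-smooth, and $mL/n\le1/(\eta N)$. With
$u=(1-\theta)w+\theta x^\star$, convexity therefore gives
\begin{equation}\label{eq:sandwich}
F\le\phi+\chi,\qquad
(\phi+\chi)(u)\le(1-\theta)F(w)+\theta F^\star+\frac{\norm{u-y}^2}{2\eta N}.
\end{equation}
The substitution $x=(1-\theta)w+\theta\zeta$ turns the inner loop into
\[
y_0=y,\qquad y_{t+1}=T_{\pi_t}(y_t),\qquad
T_i(x):=\operatorname{prox}_{\eta\chi}\big(x-\eta\nabla\phi_i(x)\big).
\]

\emph{Step 1: descent.} The subproblem defining $y_{t+1}$ is
$\frac1\eta(1+\frac1N)$-strongly convex. Together with Fact~\ref{f:three}, this yields
\begin{align*}
(\phi_{\pi_t}+\chi)(y_{t+1})-(\phi_{\pi_t}+\chi)(u)
\le{}&\frac{\norm{y_t-u}^2-(1+\frac1N)\norm{y_{t+1}-u}^2}{2\eta}\\
&-\frac{1-\eta L}{2\eta}\norm{y_{t+1}-y_t}^2 .
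\end{align*}
Let $Q=(1+1/N)^N\in[2,3]$. Then $N\omega_t=(1+1/N)^t/(Q-1)\in[\frac12,2]$. Set
$\alpha=Q/(2N(Q-1))\le2/n$ and
\begin{gather*}
\Gamma=\sum_t\omega_t\E\Delta(y_{t+1}),\qquad
Z^2=\frac1N\sum_t\E\norm{y_{t+1}-y_t}^2,\\
\mathcal B=\sum_t\omega_t\E\big[\phi(y_{t+1})-\phi_{\pi_t}(y_{t+1})\big].
\end{gather*}
Multiply the one-step inequality by $\omega_t$ and sum. The distances to $u$ telescope
to $(\norm{y-u}^2-Q\norm{y_N-u}^2)/(2\eta N(Q-1))$. Use $\E\phi_{\pi_t}(u)=\phi(u)$,
\eqref{eq:sandwich}, and $y_t-u=\theta(z_t-x^\star)$ to obtain
\begin{equation}\label{eq:descent}
\Gamma\le(1-\theta)\Delta(w)
+\frac{\alpha\theta^2}\eta\big(\norm{z-x^\star}^2-\E\norm{z^+-x^\star}^2\big)
+\mathcal B-\frac{Z^2}{8\eta}.
\end{equation}

\emph{Step 2: stability.} Let $c=\frac Nn\nabla f(x^\star)$ and
$d_i(x)=\norm{\nabla\phi_i(x)-c}$. Each $d_i$ is $L$-Lipschitz, each $T_i$ is
nonexpansive, and $\norm{T_i(x)-T_j(x)}\le\eta(d_i(x)+d_j(x))$.

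Draw positions $s,t$ uniformly from $\{0,\dots,N-1\}$, independently of each other and
of $\pi$. Let $(y'_j)$ be the trajectory obtained by exchanging $\pi_s$ and $\pi_t$.
Given $s$ and $t$, the triple $(\pi_s,y'_t,y'_{t+1})$ has the same law as
$(\pi_t,y_t,y_{t+1})$. Write $[X]=(\E\norm X^2)^{1/2}$ and
\[
G=[d_{\pi_t}(y_t)],\qquad U=[d_{\pi_s}(y_t)],\qquad U_+=[d_{\pi_s}(y_{t+1})].
\]
Note that $U\le U_++LZ$.

If $s\ge t$, then $y'_t=y_t$. If $s<t$, the first $t$ steps differ only in step $s$, so
\[
\norm{y_t-y'_t}\le\eta\big(d_{\pi_s}(y_s)+d_{\pi_t}(y_s)\big).
\]
In that case $(\pi_t,y_s)$ has the same law as $(\pi_s,y_s)$. Hence
$[y_t-y'_t]\le2\eta G$. It follows that $G=[d_{\pi_s}(y'_t)]\le U+2\eta LG$, and so
$G\le\frac43U$. Since $y'_{t+1}=T_{\pi_s}(y'_t)$,
\[
[y_{t+1}-y'_{t+1}]\le[T_{\pi_t}(y_t)-T_{\pi_s}(y_t)]+[y_t-y'_t]
\le\eta(G+U)+2\eta G\le5\eta U .
\]

\emph{Step 3: bias.} By the equality of laws and convexity,
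\begin{align*}
\mathcal B&=\E\big[N\omega_t\big(\phi_{\pi_s}(y_{t+1})-\phi_{\pi_s}(y'_{t+1})\big)\big]\\
&\le\E\big[N\omega_t\inp{\nabla\phi_{\pi_s}(y_{t+1})-c}{y_{t+1}-y'_{t+1}}\big].
\end{align*}
We may subtract $c$ because $\E[y_{t+1}-y'_{t+1}\mid s,t]=0$. By Cauchy--Schwarz,
\[
\mathcal B\le10\eta U_+(U_++LZ)\le15\eta U_+^2+5\eta L^2Z^2,
\]
and $5\eta L^2\le1/(8\eta)$. Given $\pi$ and $t$, the index $\pi_s$ is uniform outside
$O$. Lemma~\ref{lem:trim}, together with $N\le n$, $B\le\Delta$ and
$1/N\le2\omega_t$, thus gives
\[
U_+^2\le3v_m^2+24LB(w)+12L\Gamma .
\]
Insert these bounds into \eqref{eq:descent}, move $180\eta L\Gamma=\rho\Gamma/2$ to the
left, and use $\E\Delta(w^+)\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In (b), if $\nu>1$ or $S>n$, the minimum equals one and the claim is the full-batch
bound $O(LR^2/K^2)$. So assume $\nu\le1$ and $S\le n$, as also holds in (a). Then
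$m\le n/2$.

If $\sigma>0$, then $m+1\ge\nu n/2$ gives $\bar v\le\sqrt2\,\sigma\nu^{1/2-1/q}$. Also
$\sigma R/\sqrt{nS}=\nu^{1/2+1/q}LR^2/S^2$. Hence, for $0<\eta\le\bar\eta$,
\begin{equation}\label{eq:balance}
\frac{R^2}{n\bar\eta S^2}+\eta Sv_m^2
\le\frac{mLR^2}{nS^2}+\frac{2\bar vR}{\sqrt{nS}}\le\frac{4\nu LR^2}{S^2}.
\end{equation}
If $\sigma=0$, all terms in \eqref{eq:balance} vanish.

(a) The first three epochs do not depend on the order, so Lemma~\ref{lem:stage}
applies. With $B(x_0)\le LR^2/2$ it gives
\[
\tfrac12\E\Delta(w^+)\le180\eta L^2R^2+\frac{2R^2}{n\eta}+45\eta v_m^2 .
\]
The choice of $\eta$ and \eqref{eq:balance} bound this by $O(LR^2/\sqrt n+\nu LR^2)$.

(b) Let $\rho_j=360\eta_jL$ and $A_j=(1-\rho_j/2)\eta_j/\theta_j^2$. Then
$\rho_0\le1/(4S)$ and $\eta_j\le\eta$, so Lemma~\ref{lem:stage} applies to every stage,
conditionally on the past. We claim that
\begin{equation}\label{eq:chain}
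(1-\theta_j+\rho_j)\,\eta_j/\theta_j^2\le A_{j-1}\qquad(-W<j<S).
\end{equation}
For $j\le0$ we have $\rho_j=\frac12(2\rho_0)^{2^{|j|}}$, so $\rho_j^2=\rho_{j-1}/2$. The
left side of \eqref{eq:chain} is then $\eta_{j-1}/2\le A_{j-1}$. For $1\le j<S$ we have
$\rho_0\le1/(j+4)$. The left side is then at most $\eta(j+4)(j+1)/16$, while
$A_{j-1}\ge\eta(j+3)(j+\frac52)/16$. This proves the claim.

Multiply the inequality for stage $j$ by $\eta_j/\theta_j^2$, take expectations, and
sum. By $B\le\Delta$ and \eqref{eq:chain}, the intermediate objective gaps cancel. The
distances telescope, and the final point satisfies
\[
A_{S-1}\E\Delta(w)\le\alpha R^2+\rho_{-W}\eta_{-W}B(x_0)
+45v_m^2\sum_j\frac{\eta_j^2}{\theta_j^2}.
\]
Since $2\rho_0\le1/2$, we have $\rho_{-W}\le1/(2n)$, so the middle term is at most
$R^2/n$. In the last sum, the stages $j<0$ contribute at most $\eta^2$ and the others at
most $\eta^2S^3$. Finally $A_{S-1}\ge\eta S^2/16$. Using \eqref{eq:balance},
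\[
\E\Delta(w)\le\frac{48R^2}{n\eta S^2}+1440\,\eta Sv_m^2
\lesssim\frac{LR^2}{S^2}\Big(\frac Sn+\nu\Big).
\]
The theorem follows because $S/n+\nu\le2$, $K/16\le S\le K$ and $4(W+S)\le K$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\begin{gather*}
\ell=\lceil\log_2(2K)\rceil,\quad D=2JK,\quad\delta=\frac R{6D^{3/2}},\quad
G=\frac{L\delta}2,\quad H=GD\delta,\\
\nu_0=\min\Big\{1,\frac{\sigma^2K^2}{nL^2R^2}\Big\}^{\frac q{q+2}},\qquad
m=\max\Big\{1,\Big\lfloor\frac{n\nu_0}{10J^{3/2}}\Big\rfloor\Big\},\\
\tau=\frac{10J^{3/2}\sqrt m\,LR}K=240J^{5/2}\sqrt{mD}\,G .
\end{gather*}

\emph{Step 1: the instance.} Write $x=(u,y)\in\R^D\times\R^m$ and $c_j=u_j-2j\delta$.
With $s$ ranging over the probability simplex of $\R^D$, define
\begin{gather*}
\phi_1(u)=G\max_s\big\{\inp sc-\tfrac\delta2\norm s^2\big\},\qquad
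\phi_2(y)=\sqrt{H^2+DG^2\norm y^2}-6H,\\
\phi(u,y)=\max_{a\in[0,1]}\big\{a\phi_1(u)+(1-a)\phi_2(y)+Ha(1-a)\big\}.
\end{gather*}
All three functions are convex. The maximizing $s$ is the projection of $c/\delta$ onto
the simplex, and $\nabla\phi_1=Gs$. Since $s_l=(c_l/\delta-\beta)_+\le1$ for some
$\beta$,
\begin{equation}\label{eq:support}
s_l>0\quad\Longrightarrow\quad c_l>\max_jc_j-\delta .
\end{equation}
Also $G(\max_jc_j-\delta/2)\le\phi_1\le G\max_jc_j$.

Both $\phi_1$ and $\phi_2$ are $(L/2)$-smooth, with gradient norms at most $G$ and
$G\sqrt D$ respectively. The maximizing $a$ is $\frac12+(\phi_1-\phi_2)/(2H)$ clipped to
$[0,1]$, and $\nabla\phi=(a\nabla\phi_1,(1-a)\nabla\phi_2)$. So $\nabla\phi$ has
Lipschitz constant at most $L/2+(1+D)G^2/(2H)\le L$.

Label $m$ of the components by $1,\dots,m$, and let
\[
f_i(u,y)=\phi(u,y)+\tau\inp{e_i-\mathbf 1/m}y .
\]
The other components are zero, so $f=\frac mn\phi$. We have
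$\phi\ge\max\{\phi_1,\phi_2\}\ge-5H$. The point $x^\star=(-6D\delta\mathbf 1,0)$ has
norm $R$, and there $\phi_1\le-6H$, $a=0$ and $\phi=-5H$. Thus it is a global minimizer
and $\nabla\phi(x^\star)=0$. If $u_D=0$, then $\phi\ge\phi_1\ge-3H$, so
\begin{equation}\label{eq:gap}
\Delta(u,y)\ge\frac mn\cdot2H=\frac mn\cdot\frac{LR^2}{144J^2K^2}.
\end{equation}

If $m=1$, all $\xi_i$ vanish. Otherwise $m/n\le\nu_0/(10J^{3/2})$, and since
$(q+2)/(2q)\ge1$,
\[
\Big(\frac1n\sum_i\norm{\xi_i}^q\Big)^{1/q}\le\Big(\frac mn\Big)^{1/q}\tau
=\Big(\frac mn\Big)^{\frac{q+2}{2q}}\frac{10J^{3/2}\sqrt nLR}K\le\sigma .
\]
So both assumptions hold. As $m\ge\max\{1,n\nu_0/(20J^{3/2})\}$, by \eqref{eq:gap} it
remains to show that the output has $u_D=0$.

\emph{Step 2: advancing queries.} For $1\le j<D$, let $t_j$ be the first time, if there
is one, at which a returned gradient has a nonzero coordinate $u_l$ with $l>j$. The
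query $(u,y)$ at that time has $u_{j+1}=\dots=u_D=0$, $a>0$ and $s_l>0$. By
\eqref{eq:support}, $l=j+1$ and $\max_ic_i<-(2j+1)\delta$. This gives $u_j<-\delta$ and
$\phi_1(u)<0$. Since $a>0$, we also get $\phi_2(y)<H$. Therefore the query at time
$t_j$ satisfies
\begin{equation}\label{eq:advance}
|u_j|>\delta,\qquad u_l=0\ \ (l>j),\qquad\norm y\le7\sqrt D\,\delta .
\end{equation}
Because $l=j+1$, the times $t_j$ are strictly increasing. We show next that no epoch
contains $J$ of them. Then at most $K(J-1)<D-1$ of them exist, so $t_{D-1}$ does not,
and the output has $u_D=0$.

\emph{Step 3: the rank argument.} Suppose that $t_{j+1},\dots,t_{j+J}$ lie in one epoch.
Let $Pu=(u_{j+1},\dots,u_{j+J})$. Let $X$ and $Y$ be the matrices whose columns are $Pu$
and $y$ for these $J$ queries. By \eqref{eq:advance} and feasibility, $X$ is triangular
and
\[
|\det X|\ge\delta^J,\qquad\norm X\le\sqrt JR,\qquad\norm Y\le7\sqrt{JD}\,\delta .
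\]
Let $\varsigma$ be the $(M+2)$-th largest singular value of $X$. Since
$J-M-1=(M+1)\ell$, we have $\delta^J\le(\sqrt JR)^{M+1}\varsigma^{(M+1)\ell}$. Hence
\begin{equation}\label{eq:singular}
\varsigma\ge\delta\big(6J^2(2K)^{3/2}\big)^{-1/\ell}
\ge\frac\delta{6\cdot2^{3/2}J^2}>\frac\delta{17J^2}.
\end{equation}

In this epoch, component $i\in\{1,\dots,m\}$ returns at most one gradient. It has the
form
\[
g_i=(b_i,\ r_i+\tau e_i-\tau\mathbf 1/m),\qquad
\norm{b_i}\le G,\quad\norm{r_i}\le G\sqrt D .
\]
If the component is skipped, define $g_i$ by taking $b_i=0$ and $r_i=0$. The $m\times m$
matrix $C$ with columns $r_i+\tau e_i$ satisfies
$\norm{C-\tau I}\le\sqrt{mD}\,G\le\tau/2$. So $A=[Pb_1\ \cdots\ Pb_m]\,C^{-1}$ is well
defined, and
\[
\norm A\le\frac{2\sqrt m\,G}\tau=\frac1{120J^{5/2}\sqrt D}.
\]
The linear map $(u,y)\mapsto Pu-Ay$ sends every $g_i$ to the same vector
$\tau A\mathbf 1/m$. All queries of the epoch lie in
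$V+\operatorname{span}\{g_1,\dots,g_m\}$, where $V$ is the subspace held at its start
and $\dim V\le M$. Therefore $X-AY$ has rank at most $M+1$, and
\[
\varsigma\le\norm{AY}\le\frac{7\delta}{120J^2}<\frac\delta{17J^2}.
\]
This contradicts \eqref{eq:singular} and completes the proof.
\end{proof}

\end{document}
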